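# How Much Overlap Does Confounder Adjustment Need? A Square-Root Law for Omics Association Studies

Claude

*Autonomous unpublished manuscript*

**Abstract** In many omics studies the confounders nearly determine a binary variable of interest, and only a few discordant samples tell the two apart. We ask how many such samples are needed to discover $k$ features with effect size $\tau$ while controlling the false discovery rate (FDR) for the conditional independence hypotheses. The 2dFDR+ procedure of Roy, Chen and Zhang needs at least of order $\tau^{-2}$, whichever statistics it uses. When most associated features are unconfounded, we show that the optimal order is $\max\{\tau^{-1},\tau^{-2}k^{-1/2}\}$. With many features, the requirement thus falls to its square root, where no single adjusted test has any power. Our procedure attains this order and controls the FDR in finite samples under arbitrary dependence among features. For polynomially many features, assuming conditional independence does not lower the order if the confounder is continuous. If the confounder has $L$ levels and $k\gg\tau^{-4}$, it lowers the order to $\min\{\sqrt L,\tau^{-1}\}$.

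**Keywords:** Conditional Independence Testing, Confounding, False Discovery Rate, Limited Overlap, U-statistics.

## 1 Introduction

Cases and controls in an omics study are seldom comparable in every other respect. They may differ widely in age, or they may have been processed in largely separate batches (Leek et al., 2010). A disease effect can then be distinguished from a confounder effect only through *discordant* samples, such as a young case or a control run in a batch of cases. These samples are often scarce, so it matters how many a study needs.

The usual analysis tests each feature for conditional independence, for instance by conditional randomization (Candès et al., 2018), and applies the procedure of Benjamini and Hochberg (1995). A single test of this kind needs of order $\tau^{-2}$ discordant samples to detect an effect of size $\tau$.

Yi et al. (2021) observed that confounders often leave many features untouched, and used unadjusted statistics to lighten the multiplicity burden. Roy, Chen and Zhang (2022) developed this idea into the model-free procedure 2dFDR+. They proved asymptotic FDR control when the features are conditionally independent and the law of the covariate given the confounders is known. The gain from 2dFDR+ grows with the strength of confounding. We ask how strong the confounding can become before every valid procedure fails.

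Let $r$ be the expected number of discordant samples among $n$, and suppose that $k$ of the $m$ features are associated with the covariate. Our results are as follows.

1. We construct a procedure that selects features without adjustment and then certifies the list as a whole. It controls the FDR in finite samples under arbitrary dependence (Theorem 1).
2. If most associated features are unconfounded, its power tends to one when $r\gg\max\{\tau^{-1},\tau^{-2}k^{-1/2}\}$. No valid procedure improves this order (Theorems 2 and 3). With more features, $r\gg\tau^{-1}$ also suffices for signals that are themselves confounded.
3. Every valid version of 2dFDR+ needs $r\gtrsim\tau^{-2}$ (Theorem 4).
4. If validity is required only for conditionally independent features, the order for polynomially large $k$ is $\min\{\sqrt L,\tau^{-1}\}$, where $L$ is the effective number of confounder levels (Theorem 5).

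For effects at the unadjusted detection limit $\tau\asymp\sqrt{\log m/n}$ and $k\ge\tau^{-2}$, the overlap needed drops from $n/\log m$ to $\sqrt{n/\log m}$.

The closest earlier work concerns counting signals that are too weak to identify (Cai, Jin and Low, 2007; Carpentier and Verzelen, 2019; Brennan, Vinayak and Jamieson, 2020). It assumes independent statistics of known parametric form. Our term $\tau^{-2}k^{-1/2}$ is the analogue of rates in the last two papers. What is new is the barrier $\tau^{-1}$, its attainment without a model or a dependence assumption, and the role of $L$.

Several tools are borrowed. Tian, Kong and Valiant (2017) estimate the moments of a population of means from few samples. Blanchard and Fermanian (2021) test the norm of a mean using U-statistics with estimated variance. Our confidence bound has a range term inversely proportional to the sample size, like the scalar bound of Maurer and Pontil (2009). The lower bounds adapt the contamination argument of Bahadur and Savage (1956), the hiding of randomness in a continuous confounder by Shah and Peters (2020), and the collision argument of Lee and Barber (2021).

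Section 2 states the problem and Section 3 describes the procedure. Section 4 gives its guarantees and the matching lower bound. Section 5 treats conditionally independent features, and Section 6 summarizes. Proofs are in the Appendix.

## 2 Problem Statement and Overlap

We observe $n$ i.i.d. copies of $(X,\mathbf Y,Z)$. Here $X\in\{0,1\}$, the confounder $Z$ is a random vector, and $\mathbf Y\in[-1,1]^m$. A fixed bounded transformation of each feature preserves the true hypotheses among
$$H_{0,j}:\ Y_j\perp\!\!\!\perp X\mid Z,\qquad 1\le j\le m.$$
As in the oracle setting of Roy et al., $e(z)=P(X=1\mid Z=z)$ is known. Let $g(z)=\mathbf 1\{e(z)>1/2\}$. A sample is discordant if $X\ne g(Z)$, and the **overlap** is
$$r=nP\{X\ne g(Z)\}=nE\min\{e(Z),1-e(Z)\}>0.$$
With $W=X-e(Z)$ and $v=EW^2$, we have $r/2\le nv\le r$.

The unadjusted and adjusted effects of feature $j$ are
$$\tau_j=E[Y_j\mid X=1]-E[Y_j\mid X=0],\qquad \alpha_j=E[WY_j]/v.$$
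We use the four categories of Roy et al.

- **A.** The feature depends on both $X$ and $Z$.
- **B.** It depends only on $X$, so $\alpha_j=\tau_j$.
- **C.** It depends only on $Z$, so $\alpha_j=0$.
- **D.** It is independent of $(X,Z)$, so $\alpha_j=\tau_j=0$.

Fix $q\in(0,1)$. The false discovery proportion (FDP) of a set is the fraction of its members that are null, and is zero for the empty set. A procedure is **valid** if its FDR, the expected FDP, is at most $q$ for every law of $\mathbf Y$ given $(X,Z)$. Its **power** is the expected fraction of non-null hypotheses that it rejects. We also consider procedures that are valid only under the independence condition of Roy et al.

**Assumption 1.** The features are independent given $(X,Z)$, and the null features are independent given $Z$.

Our lower bounds hold already in the following simple case. They allow the procedure to be randomized and to know $k$, $\tau$ and the law of $(X,Z)$.

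**Example 1.** Let $(X,Z)$ have any law, and let $0<\tau\le1/2$. Given $(X,Z)$, the $Y_j$ are independent signs with mean $\tau X$ for $j\le k$ and mean $0$ for $j>k$. We write $P_1$ for the law of the data. Replacing $\tau X$ by $\tau g(Z)$ gives a law $P_0$ under which every hypothesis is true and Assumption 1 holds.

In asymptotic statements $n\to\infty$, $k\to\infty$ and $\tau\to0$. The number $m$ and all distributions may vary with $n$, while $K$ denotes a fixed constant.

## 3 Certification Procedure

Fix $\gamma\in(0,1)$, $\delta\in(0,q]$ and an integer $d\ge1$, and put $p=2d$. Reserve $N=\lfloor\gamma n\rfloor\ge p$ samples for validation. The others form the pilot sample.

### 3.1 Selecting a list

From the pilot sample, compute the means $\bar Y_j$ and the differences of group means $\hat\tau_j$. Use the pilot sample in any way to select a list $\mathcal D$ of $s$ features with $\hat\tau_j\ne0$. If the list or one of the two groups is empty, reject nothing. For validation sample $i$ and $j\in\mathcal D$, set
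$$\xi_{ij}=W_i(Y_{ij}-\bar Y_j)/\hat\tau_j,\qquad b=2/\min_{j\in\mathcal D}|\hat\tau_j|.$$
Given the pilot sample, the vectors $\xi_i$ are i.i.d. in $[-b,b]^s$ with coordinate means $\mu_j=v\alpha_j/\hat\tau_j$. Since $E[W\mid Z]=0$, the hypothesis $H_{0,j}$ implies $\mu_j=0$.

### 3.2 Bounding the false discovery proportion

Let $f$ be a real polynomial of degree at most $d$ with $f(0)=1$, and write $f(u)^2=1+\sum_{c=1}^pa_cu^c$. The classical moment bound on an atom (Akhiezer, 1965) gives
$$\mathrm{FDP}(\mathcal D)\le\frac1s\sum_{j\in\mathcal D}f(\mu_j)^2=1+\sum_{c=1}^pa_c\theta_c,\qquad \theta_c=\frac1s\sum_{j\in\mathcal D}\mu_j^c. \tag{1}$$
The $\theta_c$ can be estimated even when no $\mu_j$ can. The difficulty is to bound the estimation error without knowing how the features depend on one another. Define
$$H_c(\xi_1,\dots,\xi_c)=\frac1s\sum_{j\in\mathcal D}\prod_{i=1}^c\xi_{ij}.$$
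Let $U_c$ be the average of $H_c$ over all $c$-subsets of the validation sample. Let $Q$ be the average of $H_p^2$ over all $p$-subsets. Put
$$\kappa=\frac{4p^2(p+2)}{N\delta},\qquad \hat y=\big[\kappa\max\{2Q^{1/p},\kappa b^2\}\big]^{1/2},$$
$$\hat x=\max\{2|U_p|^{1/p},\hat y\},\qquad \epsilon_c=\hat y(2\hat x)^{c-1},$$
and
$$\widehat{\mathrm{FDP}}=\inf_f\Big\{1+\sum_{c=1}^p\big(a_cU_c+|a_c|\epsilon_c\big)\Big\}. \tag{2}$$
**The procedure rejects all of $\mathcal D$ if $\widehat{\mathrm{FDP}}\le q$, and rejects nothing otherwise.**

For $d=1$ and $U_2+\epsilon_2>0$, the bound is $1-(|U_1|-\epsilon_1)_+^2/(U_2+\epsilon_2)$.

## 4 FDR Control and Power Analysis

Error control needs no further assumption.

**Theorem 1.** *For every $n$, $m$, selection rule and law of $\mathbf Y$ given $(X,Z)$, the certification procedure satisfies $P(\mathrm{FDP}>q)\le\delta$ and $\mathrm{FDR}\le q$.*

The next three assumptions are used only for power.

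**Assumption 2.** All features outside a set $\mathcal S$ of size $k$ are in Category D. For $j\in\mathcal S$, almost surely,
$$|\tau_j|\ge\tau,\qquad \big|E[Y_j\mid X,Z]-EY_j\big|\le K|\tau_j|.$$
For every $j$, $\sum_l\mathrm{cov}(Y_j,Y_l\mid X,Z)^2\le K$ almost surely. Both values of $X$ have probability at least $1/K$. Finally, $n\tau^2\to\infty$ and $\log(m/k)\le Kn\tau^2$.

The covariance condition holds under Assumption 1, and also under geometrically decaying correlation. We next require the unadjusted analysis to succeed on its own terms.

**Assumption 3.** $|\mathcal D\,\triangle\,\mathcal S|/k\to^p0$ and $P(\min_{j\in\mathcal D}|\hat\tau_j|\ge\tau/K)\to1$.

By Hoeffding's inequality, $\mathcal D=\{j:|\hat\tau_j|\ge\tau/2\}$ qualifies once $n\tau^2\ge C\log(m/k)$ for a constant $C=C(K,\gamma)$. If $\tau$ is unknown, a cutoff $C'\sqrt{\log m/n}$ with $C'$ large qualifies whenever $\tau$ is at least twice the cutoff.

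**Assumption 4.** For some fixed polynomial $f$ of degree at most $d$ with $f(0)=1$,
$$\limsup\frac1k\sum_{j\in\mathcal S}f(\alpha_j/\tau_j)^2<q.$$

With $f(u)=1-u$, the average is the mean squared relative bias of the unadjusted effects. If $\mathcal S$ contains only Categories B and C, it is exactly the fraction in Category C.

Higher degrees accommodate Category A, including reversals of sign. Assumption 2 gives $|\alpha_j/\tau_j|\le2K$. Suppose that the upper limit of the fraction of $\mathcal S$ with $|\alpha_j/\tau_j|<1/K$ is below $q$. Then $f(u)=\{1-u^2/(4K^2)\}^{d/2}$ satisfies Assumption 4 for a large even $d$.

**Theorem 2.** *Suppose that Assumptions 2–4 hold and*
$$r\tau\to\infty,\qquad r\tau^2k^{1/(2d)}\to\infty.$$
*Then the procedure rejects $\mathcal D$ with probability tending to one, and its power tends to one.*

Since $\gamma$ is arbitrary, adjustment then costs an arbitrarily small fraction of the sample. The next theorem shows that neither condition can be relaxed in order when $d=1$.

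**Theorem 3.** *Consider Example 1.*

*(a) Every valid procedure makes a rejection with probability at most $q+2r\tau$, however large $k$ is.*

*(b) If $r\tau^2\sqrt k\to0$, every procedure that is valid under Assumption 1 has power at most $q+o(1)$.*

Power $q$ is trivial, as it is attained by rejecting everything with probability $q$. Combining Theorems 1–3, along subsequences if necessary, gives the threshold.

**Corollary 1.** *In Example 1, suppose that Assumptions 2 and 3 hold, and let*
$$r_*=\max\{\tau^{-1},\ \tau^{-2}k^{-1/2}\}.$$
*The best power of a valid procedure tends to $1$ if $r/r_*\to\infty$, and to $q$ if $r/r_*\to0$.*

The reason for the term $\tau^{-1}$ is that a disturbance in a fraction $2\tau$ of the discordant population can cancel all effects at once. Extra features cannot reveal a disturbance that was never sampled. Theorem 2 shows that, with enough features, no other obstruction requires more overlap.

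We now compare with 2dFDR+. That procedure computes two statistics from the data on $(X,Y_j,Z)$ for each $j$. For a pair of cutoffs $t$, let $R(t)$ count the features passing both. Let $\hat V(t)$ be the average of this count over the observed covariates and copies resampled from their law given $Z$. The procedure maximizes $R(t)$ subject to $\hat V(t)\le q\max\{1,R(t)\}$. Call the maximum $R_q$.

**Theorem 4.** *In Example 1, suppose that $r\tau^2\to0$. For any statistics, any number of resamples, and fixed $\varepsilon>0$ and $q'>q$,*
$$P_1(R_q\ge\varepsilon k)\le P_0(R_{q'}\ge\varepsilon k/2)+o(1).$$
*In particular, if 2dFDR+ at level $q'$ controls the FDR under $P_0$, its power at level $q$ is at most $q'+o(1)$.*

**Remark 1.** Some restriction like Assumption 4 is necessary. Suppose that each of the first $k$ features in Example 1 independently has mean $\tau g(Z)$ with probability $\pi\in(q,1)$, and mean $\tau X$ otherwise. If $r\tau^2\to0$, Lemma 2 in the Appendix bounds the power of every valid procedure by $q/\pi+o(1)$.

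## 5 Conditionally Independent Features

The disturbance behind Theorem 3(a) affects all features of a sample together, so Assumption 1 excludes it. How much this helps depends on the confounder. Define its effective number of levels $L$ by
$$1/L=\sum_zP\{Z=z\mid X\ne g(Z)\}^2.$$
The sum runs over atoms, and $L=\infty$ if it is zero.

Consider the following **matched procedure**. Select $\mathcal D$ as before. Looking only at $(X,Z)$, find two cases and two controls in the validation sample that share one value of $Z$. If there are none, reject nothing. Otherwise form two case–control pairs, and let $\zeta_{1j},\zeta_{2j}$ be their differences in $Y_j$ divided by $\hat\tau_j$. Reject $\mathcal D$ if
$$\frac1s\sum_{j\in\mathcal D}(1-\zeta_{1j})(1-\zeta_{2j})+\frac{(1+b)^2}{\sqrt{s\delta}}\le q. \tag{3}$$
This check uses two discordant samples and does not need $e(z)$.

**Theorem 5.**

*(a) The matched procedure is valid under Assumption 1.*

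*(b) Let Assumptions 1–4 hold with $f(u)=1-u$. Suppose that each $E[Y_j\mid X,Z]$ is additive in $X$ and $Z$, and that every atom of $Z$ has probability at least $1/n$. If $k\tau^4\to\infty$ and $r/\sqrt L\to\infty$, the matched procedure has power tending to one.*

*(c) In Example 1, suppose that $k\le\tau^{-K}$ and $r/\min\{\sqrt L,\tau^{-1}\}\to0$. Then every procedure that is valid under Assumption 1 has power at most $q+o(1)$.*

For a continuous confounder such as age, part (c) shows that the barrier $\tau^{-1}$ is present even under the independence condition of Roy et al. Validity under arbitrary dependence then costs nothing in order.

## 6 Conclusion

A list of features can be cleared of confounding with far less overlap than any one of its members. The guarantee concerns the list as a whole and does not pass to features picked from it afterwards. Table 1 collects the thresholds.

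*Table 1: Order of the overlap needed in Example 1, under Assumptions 2 and 3. The last three rows have matching upper and lower bounds.*

| Procedures | Conditions | Overlap |
|---|---|---|
| Valid versions of 2dFDR+ | none | at least $\tau^{-2}$ |
| All valid procedures | none | $\max\{\tau^{-1},\tau^{-2}k^{-1/2}\}$ |
| Valid under Assumption 1 | $Z$ atomless, $k\le\tau^{-K}$ | $\max\{\tau^{-1},\tau^{-2}k^{-1/2}\}$ |
| Valid under Assumption 1 | atoms of mass $\ge1/n$, $\tau^{-4}\ll k\le\tau^{-K}$ | $\min\{\sqrt L,\tau^{-1}\}$ |

These results determine orders of magnitude. The constants in (2) are conservative, and we have not studied the procedure numerically. We leave open the effect of estimating $e(z)$, and the threshold under Assumption 1 when $L\ll\tau^{-2}$ and $\tau^{-2}\ll k\lesssim\tau^{-4}$.

## A Appendix

### A.1 Technical details for the certification procedure

All norms in this subsection are averages over $\mathcal D$ or $\mathcal D^2$. Thus $\|\mu\|_p^p=s^{-1}\sum_j|\mu_j|^p$ and $\|M\|_p^p=s^{-2}\sum_{j,l}|M_{jl}|^p$. Conditionally on the pilot sample, define
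$$M_{jl}=E[\xi_{1j}\xi_{1l}],\qquad \Gamma=\|M\|_p,\qquad x=\|\mu\|_p,\qquad y=\sqrt{p\Gamma/N}.$$

**Lemma 1.** *For i.i.d. vectors $\xi_i$ in $[-b,b]^s$, with probability at least $1-\delta$ we have $|U_c-\theta_c|\le\epsilon_c$ for all $1\le c\le p$.*

*Proof.* The case $\Gamma=0$ is trivial, so assume $\Gamma>0$. Two independent uniform $c$-subsets of $\{1,\dots,N\}$ share exactly $a$ elements with probability at most $\binom ca(c/N)^a$. By the variance formula of Hoeffding (1948), a U-statistic with symmetric kernel $H$ of order $c\le p$ therefore has variance at most
$$\sum_{a=1}^c\binom ca\Big(\frac pN\Big)^aE\big[E(H\mid\xi_1,\dots,\xi_a)^2\big]. \tag{4}$$
For $H=H_c$, the expectation in (4) equals $s^{-2}\sum_{j,l}M_{jl}^a(\mu_j\mu_l)^{c-a}$. By Hölder's inequality this is at most $\Gamma^ax^{2(c-a)}$. Hence
$$EU_c=\theta_c,\qquad \mathrm{var}(U_c)\le(x^2+y^2)^c-x^{2c}\le py^2(x^2+y^2)^{c-1}. \tag{5}$$

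For $H=H_p^2$ we have $EQ=\Gamma^p$, because $p$ is even. Moreover,
$$0\le E(H_p^2\mid\xi_1,\dots,\xi_a)=\frac1{s^2}\sum_{j,l}M_{jl}^{p-a}\prod_{i\le a}\xi_{ij}\xi_{il}\le b^{2a}\Gamma^{p-a}.$$
The second moment of a nonnegative variable is at most its supremum times its mean. So (4) gives
$$\mathrm{var}(Q)\le\Gamma^{2p}\big[\{1+pb^2/(N\Gamma)\}^p-1\big].$$

Let $\eta=\delta/(p+2)$, so that $p/(N\kappa)=\eta/(4p)$. If $\Gamma>\kappa b^2$, the bracket is at most $\exp(\eta/4)-1\le\eta/2$. Chebyshev's inequality then gives $P(Q\le\Gamma^p/4)\le\eta$. In either case, with probability at least $1-\eta$ we have $\Gamma\le\max\{2Q^{1/p},\kappa b^2\}$, that is,
$$\kappa\Gamma\le\hat y^2. \tag{6}$$
Since $EU_p=x^p$, the same argument applied to the first variance bound in (5) shows that, with probability at least $1-\eta$,
$$x\le\max\{2|U_p|^{1/p},\sqrt{\kappa\Gamma}\}. \tag{7}$$

On (6) and (7) we have $x\le\hat x$, $y\le\hat y\le\hat x$ and $py^2/\eta=\kappa\Gamma/4\le\hat y^2$. Thus (5) gives $\{\mathrm{var}(U_c)/\eta\}^{1/2}\le\epsilon_c$. Apply Chebyshev's inequality to each $U_c$ and add the $p+2$ failure probabilities. ∎

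*Proof of Theorem 1.* Condition on the pilot sample, which fixes $\mathrm{FDP}(\mathcal D)$. If this number is at most $q$, so is the FDP of the output. If it exceeds $q$, then (1), (2) and Lemma 1 show that a rejection occurs with probability at most $\delta\le q$. ∎

*Proof of Theorem 2.* With probability tending to one, $k/2\le s\le2k$, $b\le2K/\tau$, and both pilot groups have size of order $n$. We work on this event.

**Step 1: the pilot estimates.** Hoeffding's inequality gives
$$k^{-1}\sum_{j\in\mathcal S}|\hat\tau_j-\tau_j|^p=O_p(n^{-p/2})=o_p(\tau^p).$$
For $j\in\mathcal D\cap\mathcal S$ we have $|\tau_j/\hat\tau_j-1|\le K|\hat\tau_j-\tau_j|/\tau$ and $|\alpha_j/\tau_j|\le2K$. Outside $\mathcal S$, $\alpha_j=\tau_j=0$. Hence the vectors $(\tau_j/\hat\tau_j)$ and $(\alpha_j/\hat\tau_j)$ have $p$-norm $O_p(1)$. By Assumption 3 and Hölder's inequality,
$$\frac1s\sum_{j\in\mathcal D}f(\alpha_j/\hat\tau_j)^2=\frac1k\sum_{j\in\mathcal S}f(\alpha_j/\tau_j)^2+o_p(1). \tag{8}$$

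Let $h_j=\bar Y_j-EY_j$. For any $u>0$,
$$\|h\|_p^p\le u^p+\frac2k\sum_{j=1}^m|h_j|^p\mathbf 1\{|h_j|>u\}.$$
By the Cauchy–Schwarz and Hoeffding inequalities, each summand has mean $O(n^{-p/2})\exp\{-(n-N)u^2/4\}$. Take $u$ to be a large multiple of $\tau$ and use $\log(m/k)\le Kn\tau^2$. This gives $\|h\|_p=O_p(\tau)$.

**Step 2: the error bounds.** Given the pilot sample, let $C_{jl}=\mathrm{cov}(Y_j,Y_l\mid X,Z)$ and $G_j=E[Y_j\mid X,Z]-\bar Y_j$. Then
$$M_{jl}=E\big[W^2(C_{jl}+G_jG_l)\big]/(\hat\tau_j\hat\tau_l).$$
Since $|C_{jl}|\le1$, Assumption 2 gives $\|C\|_p\le(K/s)^{1/p}$. It also gives $|G_j|\le K|\tau_j|+|h_j|$. By Minkowski's inequality and Step 1,
$$\Gamma=O_p\{v(k^{-1/p}\tau^{-2}+1)\}.$$
Markov's inequality gives $Q^{1/p}=O_p(\Gamma)$. As $\kappa=O(1/n)$ and $nv\ge r/2$,
$$\frac{y^2+\hat y^2}{v^2}=O_p\Big(\frac1{r\tau^2k^{1/p}}+\frac1r+\frac1{r^2\tau^2}\Big)=o_p(1).$$

**Step 3: the decision.** Step 1 gives $x=O_p(v)$. By (5), $U_c-\theta_c=o_p(v^c)$. Hence $\hat x=O_p(v)$ and $\epsilon_c=o_p(v^c)$. Using the polynomial $u\mapsto f(u/v)$ in (2) shows that $\widehat{\mathrm{FDP}}$ is at most the left side of (8) plus $o_p(1)$. By Assumption 4, $\mathcal D$ is rejected with probability tending to one.

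All non-nulls lie in $\mathcal S$, and Assumption 4 implies that eventually there are at least $(1-q)k$ of them. Since $\mathcal D$ omits only $o_p(k)$, the power tends to one. ∎

### A.2 Technical details for the lower bounds

Call $(X_i,Z_i)_{i\le n}$ the design and $(Y_{ij})_{i\le n}$ the $j$th column. Let $J$ be the number of discordant samples, so that $EJ=r$. Given the design, let $p_0$ and $p_1$ be the laws of a column $j\le k$ under $P_0$ and $P_1$. They differ only at discordant samples, each of which contributes Kullback–Leibler divergence at most $2\tau^2$. Pinsker's inequality bounds their total variation distance:
$$E\,\mathrm{TV}(p_0,p_1)\le\tau\sqrt r. \tag{9}$$

For fixed $\pi\in(0,1)$, a *$\pi$-prior* modifies Example 1 as follows. The conditional laws of the first $k$ features are drawn independently. Each is the null law with mean $\tau g(Z)$ with probability $\pi$, and otherwise comes from some common distribution. Features remain independent given $(X,Z)$, so every draw satisfies Assumption 1. Let $\bar P$ be the resulting marginal law of the data, and let $\bar p$ be the law of one such column given the design.

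**Lemma 2.** *Let $\mathcal R$ be the output of a procedure that is valid under Assumption 1.*

*(i) If $E\,\mathrm{TV}(p_0,\bar p)\to0$, then $\bar P(|\mathcal R|\ge\varepsilon k)\le q/\pi+o(1)$ for each $\varepsilon>0$.*

*(ii) If $r\tau^2\to0$ and $k\chi^2(\bar p\,\|\,p_1)\to^p0$, the power under $P_1$ is at most $q/\pi+o(1)$.*

*Proof.* The posterior probability that feature $j\le k$ was assigned the null law is $\ell_j=\pi p_0/\bar p$, evaluated at column $j$. Thus $E|\ell_j-\pi|=2\pi E\,\mathrm{TV}(p_0,\bar p)\to0$. Features $j>k$ are always null. On $\{|\mathcal R|\ge\varepsilon k\}$, the posterior mean of the FDP is therefore at least
$$\pi-(\varepsilon k)^{-1}\sum_{j\le k}|\ell_j-\pi|.$$
The FDR averaged over the prior is at most $q$, which proves (i).

For (ii), the chi-square divergence between the full data laws, given the design, is $\{1+\chi^2(\bar p\,\|\,p_1)\}^k-1\to^p0$. By bounded convergence, $\mathrm{TV}(\bar P,P_1)\to0$. Together with (9), this verifies the hypothesis of (i) and transfers its conclusion to $P_1$. The power is at most $\varepsilon+P_1(|\mathcal R|\ge\varepsilon k)$, and $\varepsilon$ is arbitrary. ∎

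*Proof of Theorem 3.* (a) Draw a sample as in Example 1. If it is discordant, then with probability $2\tau$ replace its first $k$ features by independent signs with mean
$$\tau g(Z)-(1-2\tau)\{X-g(Z)\}/2.$$
Each of these features now has conditional mean exactly $\tau g(Z)$. As the features are binary, all hypotheses are true. A valid procedure therefore rejects with probability at most $q$ on i.i.d. data of this kind. The probability that any of the $n$ samples is altered is at most $2r\tau$.

(b) Give each feature $j\le k$ the mean $\tau X+\tau\rho_j\{X-g(Z)\}$. Here $\rho_j=-1$ with probability $\pi$, and $\rho_j=\pi/(1-\pi)$ otherwise. This is a $\pi$-prior with $E\rho_j=0$. For independent copies $\rho,\rho'$,
$$1+\chi^2(\bar p\,\|\,p_1)=E_{\rho,\rho'}\prod_{i\text{ discordant}}\Big(1+\frac{\tau^2\rho\rho'}{1-\tau^2X_i}\Big).$$
The linear terms vanish. Hence the divergence is at most $\exp(a)-1-a$, where $a=2\tau^2J/(1-\pi)^2$. This is $O_p(r^2\tau^4)=o_p(1/k)$. Apply Lemma 2(ii) and let $\pi\uparrow1$. ∎

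*Proof of Theorem 4.* Couple $P_1$ and $P_0$ with the same design, resamples and columns $j>k$. Couple the other columns maximally. By (9), the number $I$ of columns that differ is $o_p(k)$. Each column contributes a number in $[0,1]$ to $R(t)$ and to $\hat V(t)$. Both quantities therefore change by at most $I$, for all $t$.

Choose $\eta\in(0,1/2)$ with $(q+\eta)/(1-\eta)\le q'$. Suppose that $R_q\ge\varepsilon k$ under $P_1$ and $I\le\eta\varepsilon k$. The chosen cutoffs are then feasible at level $q'$ for the $P_0$ data, where they give at least $\varepsilon k/2$ rejections. This proves the inequality. Under $P_0$ the FDR is the probability of any rejection, which gives the last assertion. ∎

### A.3 Technical details for conditionally independent features

*Proof of Theorem 5(a) and (b).* Condition on the pilot sample and the design. Under Assumption 1, the summands in (3) are independent and bounded in absolute value by $(1+b)^2$. Their means are $(1-E\zeta_{1j})^2$, which equals one for a null feature. By Chebyshev's inequality, the left side of (3) is at least $\mathrm{FDP}(\mathcal D)$ with probability at least $1-\delta$. Part (a) follows as in Theorem 1.

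For (b), additivity gives $E\zeta_{1j}=\alpha_j/\hat\tau_j$. Also $(1+b)^2/\sqrt s=o_p(1)$. By (8), it remains only to show that the four samples exist with probability tending to one.

It suffices to find them in a sample of Poisson size with mean $N/2$, since that size is at most $N$ with probability tending to one. The discordant and concordant counts at the atoms $z$ are then independent Poisson variables. Their means $a_z$ and $a_z'$ satisfy
$$a_z'\ge\max\{a_z,N/(4n)\},\qquad \sum_za_z^2\asymp r^2/L\to\infty.$$
Pass to a subsequence along which $\max_za_z$ either diverges or stays bounded. In the first case, the maximizing level supplies the samples with probability tending to one. In the second, the levels succeed independently with probabilities at least a constant times $a_z^2$, and these have a divergent sum. ∎

For part (c) we use the following consequence of hypercontractivity (O'Donnell, 2014, Theorem 9.22). Norms and inner products now refer to the uniform measure on a cube $\{-1,1\}^l$.

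**Lemma 3.** *Every real polynomial $\psi$ of degree at most $D$ on $\{-1,1\}^l$ satisfies $\|\psi\|_2\le\exp(D)\|\psi\|_1$.*

*Proof of Theorem 5(c).* By hypothesis, $r\tau\to0$ and $r^2/L\to0$. For fixed $\pi<1$, we construct a $\pi$-prior in which the non-null effects vary with $Z$ in a way that conceals the nulls.

**Step 1: cells.** The measure $\omega(\cdot)=nP\{Z\in\cdot,\,X\ne g(Z)\}$ has total mass $r$, and the squares of its atoms sum to $r^2/L$. Make each atom of mass above $\tau$ a cell. Divide the rest of the space greedily into cells of mass at most $2\tau$, all but one of mass at least $\tau$. There are at most $r/\tau+1$ cells, and their masses satisfy
$$\sum_c\omega_c^2\le r^2/L+2r\tau\to0.$$
So the event $\mathcal E$ that no cell contains two discordant samples has probability tending to one. Call a cell heavy if $\omega_c>\sqrt\tau$, and light otherwise. The last display shows that there are $o(1/\tau)$ heavy cells.

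**Step 2: sign tables.** A table $\sigma=(\sigma_c)$ of signs defines a feature with conditional mean
$$\tau g(Z)+\{X-g(Z)\}\sigma_c/2\qquad\text{when }Z\text{ lies in cell }c.$$
On $\mathcal E$, a uniformly random table produces the column law $p_0$. A table with density $\prod_c(1+2\tau\sigma_c)$ produces $p_1$. Write this density as $F_{\rm h}F_{\rm l}$, the products over heavy and light cells. By Step 1,
$$\|F_{\rm h}-1\|_\infty\to0,\qquad \|F_{\rm l}-1\|_2^2\le(1+4\tau^2)^{r/\tau+1}-1\to0.$$

**Step 3: flattening the density.** We use a duality argument like that of O'Donnell and Zhao (2018). Fix an integer $D\ge2K$. Consider the functional $\psi\mapsto\langle F_{\rm l}-1,\psi\rangle$ on polynomials of degree at most $D$ in the light signs. By Lemma 3, its norm with respect to $\|\cdot\|_1$ is at most $\exp(D)\|F_{\rm l}-1\|_2\to0$.

The Hahn–Banach theorem therefore gives a function $\phi$ of the light signs with $\|\phi\|_\infty\to0$ such that
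$$\Delta=1+\phi-F_{\rm l}$$
has no Fourier coefficient of degree at most $D$. In particular $\phi$ has mean zero, and $\|\Delta\|_2\to0$.

For large $n$, $F=F_{\rm h}(1+\phi)$ is a density with $F\ge\pi$ everywhere. Define the $\pi$-prior by giving each feature $j\le k$ not assigned the null law an independent table with density $(F-\pi)/(1-\pi)$. On $\mathcal E$, $\bar p$ is the column law produced by a table with density $F$.

**Step 4: comparing the columns.** Let $O$ be the set of light cells that contain a discordant sample. On $\mathcal E$, the laws $\bar p$ and $p_1$ arise by applying the same Markov kernel to the heavy signs and the signs in $O$. Under both table densities, the heavy signs have the same law and are independent of the light signs. The marginal of $F_{\rm l}$ on $O$ is at least $(1-2\tau)^{|O|}$. By the data processing inequality and Parseval's identity,
$$\chi^2(\bar p\,\|\,p_1)\le(1-2\tau)^{-|O|}\sum_{A\subseteq O,\ |A|>D}\widehat\Delta(A)^2\qquad\text{on }\mathcal E.$$

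The prefactor tends to one in probability, because $\tau E|O|\le r\tau\to0$. For a set $A$ of light cells, a union bound over distinct sample indices gives $P(A\subseteq O)\le\prod_{c\in A}\omega_c\le\tau^{|A|/2}$. The expected value of the sum is therefore at most
$$\tau^{D/2}\|\Delta\|_2^2=o(\tau^K)=o(1/k).$$
Thus $k\chi^2(\bar p\,\|\,p_1)\to^p0$. Apply Lemma 2(ii) and let $\pi\uparrow1$. ∎
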